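# Parallel multiplicative updates for linear inequalities with mixed signs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiplicative updates for support vector machines (SVMs) weigh the positive terms of each constraint against its negative terms. We ask how much parallel time it takes to satisfy every constraint up to a ratio $\kappa$ between the two. We consider feasible systems $\mathbf{A}\mathbf{v}\ge\mathbf{1}$, $\mathbf{v}\ge0$ whose dimensions, entries, and solution are bounded by $R$. If $\mathbf{A}$ is symmetric and positive semidefinite, a simple update reaches $\kappa=1+\epsilon$ in $O(\epsilon^{-3}\log^3(R/\epsilon))$ iterations. For arbitrary $\mathbf{A}$ and any fixed $\delta>0$, nested updates reach $\kappa=R^{\delta}$ in a constant number of iterations, and polylogarithmic $\kappa$ in $O(R^{\delta})$ iterations. Conversely, no algorithm reaches $\kappa=2^{(\log R)^{1-\delta}}$ in polylogarithmic parallel time and quasipolynomial work, unless every problem in P can be solved with those resources. Under the same assumption, SVM training parallelizes when relative errors are allowed in the kernel matrix, but not when they are allowed in the features.

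## 1 Introduction

Sha, Saul, and Lee [17] proposed training SVMs by splitting a matrix into its positive and negative parts and rescaling all the coefficients at once. Their updates stop changing when the two parts balance. They proved monotonic improvement and bounded the asymptotic decay of non-support vector coefficients; global convergence is treated in [16]. The appeal of such updates is that they are fully parallel. That appeal depends on how many iterations are needed, and in particular on whether this number must grow polynomially with the conditioning of the problem.

For linear programs whose coefficients are all nonnegative, it need not. Luby and Nisan [11] and Young [20] obtained constant relative accuracy in polylogarithmically many iterations. Diakonikolas and Kornowski [3] recently found the nearly optimal dependence on the accuracy for packing and covering problems. With mixed signs, the known general methods are polynomially slower. Interior point methods take a number of iterations that grows as the square root of the rank [10]. For a maximum margin hyperplane with margin $d$ and inputs of length at most $\ell$, the best nearly dimension-free parallel time is $\tilde O((\ell/d)^{2/3})$ [8].

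The splitting in [17] suggests how to extend relative accuracy to mixed signs: require that the negative terms of each constraint exceed its positive terms by at most a factor $\kappa$. This is a componentwise backward error in the sense of Oettli and Prager [12]. The same ratio defines the growth factor in von Neumann's model of an economy [19].

There is reason to hope that this relaxation makes every linear program parallel. Each constraint now loses a factor $\kappa$, so the influence of one variable on another dies out along any chain of more than logarithmic length. The known hardness results for linear programming [4, 6, 15] do not rule this out, because they do not allow such errors in the constraints.

In this paper we show that the hope is justified for the symmetric matrices that arise in SVMs, and that it fails in general under a standard complexity assumption. We also give an algorithm for arbitrary matrices that comes close to the lower bound. Table 1 summarizes the results. To our knowledge, none of these bounds was known.

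| Matrix | Ratio $\kappa$ | Iterations that suffice | Parallel time needed (conditional) |
|---|---|---|---|
| Symmetric, positive semidefinite | $1+\epsilon$ | $O(\epsilon^{-3}\log^3(R/\epsilon))$ | |
| Arbitrary | $R^{\delta}$ | $O_\delta(1)$ | |
| Arbitrary | $2^{(\log R)^{1-\delta}}$ | $R^{o(1)}$ | more than polylogarithmic |
| Arbitrary | $R^{1/h}$ | $2^{O(h\log h)}$ | $2^{\Omega(h)}$ |

Table 1: Bounds for systems of size $R$, with $0<\delta<1$ fixed and $R$ large. The last row holds for $h$ between a large multiple of $\log\log R$ and a small multiple of $\log R/\log\log R$. The assumptions behind the lower bounds are stated in section 2.3.

## 2 Linear inequalities with mixed signs

Let $\mathbf{A}$ be a real $m\times n$ matrix, and consider the system

$$\mathbf{A}\mathbf{v}\ge\mathbf{1},\qquad \mathbf{v}\ge0. \tag{1}$$

Inequalities between vectors hold elementwise. We say that the system has *size* $R\ge2$ if $m$, $n$, and all $|A_{ij}|$ are at most $R$, and if some solution $\mathbf{v}^*$ satisfies $\mathbf{1}^T\mathbf{v}^*\le R$. Algorithms are given $\mathbf{A}$ and $R$.

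As in [17], write $\mathbf{A}=\mathbf{A}^+-\mathbf{A}^-$, where $A^\pm_{ij}=\max(\pm A_{ij},0)$. For $\kappa\ge1$, a *$\kappa$-solution* is a vector $\mathbf{v}\ge0$ such that

$$\mathbf{A}^-\mathbf{v}+\mathbf{1}\ \le\ \kappa\,\mathbf{A}^+\mathbf{v}. \tag{2}$$

Such a vector solves eq. (1) exactly once the positive entries of $\mathbf{A}$ are multiplied by $\kappa$.

This condition is the natural stopping rule for the SVM updates in [17], which multiply the $i^{\rm th}$ coefficient by

$$\gamma_i=\frac{1+\sqrt{1+4(\mathbf{A}^+\mathbf{v})_i(\mathbf{A}^-\mathbf{v})_i}}{2(\mathbf{A}^+\mathbf{v})_i}.$$

This factor is the positive root of $(\mathbf{A}^+\mathbf{v})_i\gamma^2-\gamma-(\mathbf{A}^-\mathbf{v})_i$. Hence eq. (2) implies $\max_i\gamma_i\le\kappa$, and it is implied by $\max_i\gamma_i\le\sqrt\kappa$.

By an *iteration* we mean a constant number of matrix-vector products and elementwise operations. *Parallel time* and *work* refer to the depth and size of uniform Boolean circuits. On numbers with polylogarithmically many bits, an iteration takes polylogarithmic parallel time.

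### 2.1 Updates for symmetric matrices

We allow any splitting $\mathbf{A}=\mathbf{P}-\mathbf{Q}$ into symmetric $n\times n$ matrices with entries in $[0,1]$. We assume that for some known $\mu>0$,

$$\mathbf{v}^T\mathbf{A}\mathbf{v}\ \ge\ \mu\,(\mathbf{1}^T\mathbf{v})^2\qquad\text{for all }\mathbf{v}\ge0. \tag{3}$$

Every symmetric positive semidefinite system of size $R$ qualifies. Indeed, the Cauchy–Schwarz inequality gives $(\mathbf{1}^T\mathbf{v})^2\le(\mathbf{v}^T\mathbf{A}\mathbf{v}^*)^2\le R^3\,\mathbf{v}^T\mathbf{A}\mathbf{v}$, so $\mathbf{A}/R$ satisfies eq. (3) with $\mu=R^{-4}$.

Given $0<\epsilon\le1$, set

$$L=\ln\frac{2n}{\mu\epsilon},\qquad J=\Big\lceil\frac{100L}{\epsilon}\Big\rceil,\qquad \sigma=\frac{\epsilon}{8J},\qquad \theta_k=\Big(1+\frac\epsilon2\Big)(1+\sigma)^k.$$

Start from $v_i=1/n$, and run stages $k=1,\dots,J$, each of $\lfloor2L/\sigma\rfloor+1$ iterations. An iteration of stage $k$ applies the following update to all elements in parallel:

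$$v_i\ \longleftarrow\ (1+\sigma)\,v_i\qquad\text{if}\quad(\mathbf{Q}\mathbf{v})_i+1>\theta_k(\mathbf{P}\mathbf{v})_i. \tag{4}$$

Raising selected variables by a fixed factor is the device used for positive linear programs in [11, 20]. The new difficulty is that raising one variable can violate constraints that were already satisfied.

**Theorem 1** *Let $\mathbf{P}$ and $\mathbf{Q}$ be symmetric with entries in $[0,1]$, and let $\mathbf{A}=\mathbf{P}-\mathbf{Q}$ satisfy eq. (3). The updates in eq. (4) never increase $F(\mathbf{v})=\frac12\mathbf{v}^T\mathbf{A}\mathbf{v}-\mathbf{1}^T\mathbf{v}$. They end after $O(L^3/\epsilon^3)$ iterations at a vector satisfying*

$$\mathbf{Q}\mathbf{v}+\mathbf{1}\le(1+\epsilon)\mathbf{P}\mathbf{v}\qquad\text{and}\qquad F(\mathbf{v})\le0.$$

The proof, in Appendix A, uses symmetry to show that the total movement still to come shrinks geometrically from one stage to the next.

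### 2.2 Updates for arbitrary matrices

Without symmetry, we keep weights on both the rows and the columns of $\mathbf{A}$, and we test each proposed increase by a nested computation. Fix an integer $h\ge2$, and set

$$\lambda=h^2\lceil R^{14/h}\rceil,\qquad \eta=\frac1{11\,h!\,R^3},\qquad \mathbf{B}=\begin{pmatrix}0&\mathbf{A}^-\\ \lambda^2(\mathbf{A}^+)^T&0\end{pmatrix}. \tag{5}$$

The vectors below have $m+n$ elements: first one for each row of $\mathbf{A}$, then one for each column.

The procedure $\mathrm{Resolve}(k,\mathbf{z},\mathbf{t})$ receives proposed weights $\mathbf{z}\ge0$ and targets $\mathbf{t}\ge0$. It returns the accepted part $\mathbf{x}$ of the proposal, opposing weights $\mathbf{y}$ that justify rejecting the rest, and two auxiliary vectors $\tilde{\mathbf{x}},\tilde{\mathbf{y}}$. To *prune* means to set $x_i\leftarrow0$ wherever $(\mathbf{B}^T\mathbf{y})_i\ge t_i$.

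If $k=0$, the procedure sets $x_i=z_i$ where $z_i\le\eta$ and $x_i=0$ elsewhere. It returns $\mathbf{x}$ with $\mathbf{y}=\tilde{\mathbf{x}}=\tilde{\mathbf{y}}=0$.

If $k\ge1$, it sets $\mathbf{x}=\mathbf{z}$, $\mathbf{y}=\eta\mathbf{1}$, and $\tilde{\mathbf{x}}=\tilde{\mathbf{y}}=0$, marks all indices active, and prunes. It then repeats the following steps $k$ times.

1. Let $z'_i=\lambda y_i$ for active $i$, and $z'_i=0$ otherwise. Compute $(\mathbf{x}',\mathbf{y}',\tilde{\mathbf{x}}',\tilde{\mathbf{y}}')=\mathrm{Resolve}(k-1,\mathbf{z}',\mathbf{B}\mathbf{x}/\lambda^2)$.
2. For each active $i$, update $y_i\leftarrow\lambda y_i$ if $x'_i>0$. Otherwise mark $i$ inactive.
3. Add $\mathbf{y}'+\tilde{\mathbf{y}}'$ to $\tilde{\mathbf{x}}$, add $\tilde{\mathbf{x}}'$ to $\tilde{\mathbf{y}}$, and prune.

The two sides exchange roles at each level, as they do in Zielonka's recursion for parity games [21].

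**Theorem 2** *Consider any system of size $R$. Let $\mathbf{z}=\mathbf{t}$ equal one on the rows and zero on the columns. Then $\mathrm{Resolve}(h,\mathbf{z},\mathbf{t})$ takes $O(h!)$ iterations, and the column part of $\mathbf{y}+\tilde{\mathbf{y}}$ is a $\kappa$-solution with*

$$\kappa=\lambda^4\le16\,h^8R^{56/h}.$$

The proof is in Appendix B. Three choices of $h$ illustrate the result for large $R$:

- A large constant $h$ gives $\kappa\le R^\delta$ in a constant number of iterations. Guarantees of this form were known for the fractional dominating set problem, a covering program [9].
- Taking $h\approx\delta\log R/\log\log R$ gives $\kappa=(\log R)^{O(1/\delta)}$ in $O(R^\delta)$ iterations.
- Taking $h\approx\sqrt{\log R}$ makes both the ratio and the number of iterations $R^{o(1)}$.

### 2.3 Limits of parallelism

The cost in Theorem 2 grows exponentially in $h$. We next show that this growth reflects the problem itself.

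A *circuit of width $W$ and depth $T$* has layers $0,\dots,T$ of $W$ bits each. Layer $0$ is given, and every later bit is a specified function of at most two bits in the preceding layer. The output is the first bit of layer $T$.

**Theorem 3** *There is a constant $C$ with the following property. Given a circuit of width $W\ge2$ and depth $T\ge2$, and integers $\kappa\ge2$ and $b\ge C\log\kappa\,\log(WT)$, one can construct a system of size $R$, with*

$$\log R=O\big(b\log(2+W/b)\big),$$

*such that the output of the circuit can be read from any $\kappa$-solution. The construction uses $O(\log R)$ space, and hence $O(\log^2R)$ parallel time and $R^{O(1)}$ work. The output is read by finding the largest variable in a designated group.*

The proof is in Appendix C. It takes from Kalai, Raz, and Rothblum [7] the idea of checking each layer of a circuit at a random point of its polynomial encoding, conditioned on the previous layer being correct. Kalai, Raz, and Regev [6] applied that work to linear programs with exact constraints. Our contribution is a system whose soundness proof has only logarithmic depth, so that it survives a loss of $\kappa$ at every step.

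We apply the theorem under two hypotheses.

**(H1)** Some problem in P cannot be solved in polylogarithmic parallel time with quasipolynomial work. For deterministic algorithms, this says that P is not contained in polylogarithmic space [2].

**(H2)** There is a constant $0<c<1$ such that, for all large $W$ and all $W^{1/c}\le T\le2^{cW/2}$, evaluating circuits of width $W$ and depth $T$ with work $2^{cW}$ requires parallel time at least $T^c$. This is a worst-case form, with exponential security, of the assumption that iterated hash functions are inherently sequential [1].

**Corollary 1** *(i) Under (H1), for no fixed $0<\delta<1$ can $2^{(\log R)^{1-\delta}}$-solutions of all systems of size $R$ be found in polylogarithmic parallel time with quasipolynomial work.*

*(ii) Under (H2), any algorithm that finds $R^{1/h}$-solutions with work $R^{O(1)}$ needs parallel time $2^{\Omega(h)}$ for $C'\log\log R\le h\le\log_2R$. The constants depend on $c$ and on the exponent of the work. In particular, any constant ratio requires parallel time $R^{\Omega(1)}$.*

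Thus, under (H1), polylogarithmic parallel time achieves every polynomial ratio but no ratio of the form $2^{(\log R)^{1-\delta}}$. The lower bounds apply to all algorithms, whether or not they use multiplicative updates.

## 3 Support vector machines

Let $\{(\mathbf{x}_i,y_i)\}_{i=1}^N$ be labeled examples, with $y_i=\pm1$ and feature vectors of length at most $\ell$. As in [17], we assume that a hyperplane through the origin separates the classes, and we write $d>0$ for the maximum margin. There are two natural places to allow relative errors, and they lead to opposite conclusions.

### 3.1 Errors in the kernel matrix

Let $A_{ij}=y_iy_jK(\mathbf{x}_i,\mathbf{x}_j)$. For coefficients $\alpha\ge0$, let $\mathbf{w}=\sum_i\alpha_iy_i\mathbf{x}_i$ and $\|\mathbf{w}\|^2=\alpha^T\mathbf{A}\alpha$.

**Corollary 2** *Given $0<\epsilon\le\frac12$ and a target margin $0<d_0\le(1-\epsilon)d$, the updates in eq. (4) find, in $O\big(\epsilon^{-3}\log^3(N\ell/(\epsilon d_0))\big)$ iterations, coefficients $\alpha>0$ such that*

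$$y_iK(\mathbf{w},\mathbf{x}_i)\ \ge\ d_0\|\mathbf{w}\|-\epsilon\,(\mathbf{A}^+\alpha)_i\qquad\text{for every }i. \tag{6}$$

To see this, take $\mathbf{P}=\mathbf{A}^+$ and $\mathbf{Q}=\mathbf{A}^-+d_0^2\mathbf{1}\mathbf{1}^T$. With $s=\mathbf{1}^T\alpha$, the margin gives $\|\mathbf{w}\|\ge ds$ for every $\alpha\ge0$. After division by $2\ell^2$, the two matrices therefore satisfy eq. (3) with $\mu=\epsilon d_0^2/(2\ell^2)$. Applying Theorem 1 and setting $\alpha=\mathbf{v}/(2\ell^2)$ gives

$$(\mathbf{A}\alpha)_i+\epsilon(\mathbf{A}^+\alpha)_i\ge d_0^2s+1,\qquad\|\mathbf{w}\|^2\le d_0^2s^2+2s.$$

The second inequality implies $(d_0^2s+1)^2\ge d_0^2\|\mathbf{w}\|^2$, which proves eq. (6).

The number of iterations depends only logarithmically on the margin. The guarantee is weaker than that of [8], because it concerns a perturbed kernel matrix. It certifies a true margin when the last term in eq. (6) is small, which one more iteration can check.

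### 3.2 Errors in the features

Now allow the training algorithm to multiply each coordinate of each example by its own factor in $[\kappa^{-1/2},\kappa^{1/2}]$. Ask only for some hyperplane through the origin that strictly separates the altered examples.

**Corollary 3** *Let $R$ bound the number of examples, their dimension, and $\ell/d$. Under (H1), this task cannot be done in polylogarithmic parallel time with quasipolynomial work, even for $\kappa=2^{(\log R)^{1-\delta}}$ with fixed $0<\delta<1$.*

To see this, start from a system of size $R_0$. Take as the vectors $y_i\mathbf{x}_i$ the rows of $\mathbf{A}$ together with the coordinate unit vectors. The weight vector $(R_0^2+1)\mathbf{v}^*+\mathbf{1}$ has inner product at least one with all of them, so $\ell/d\le R_0^{O(1)}$.

Any $\mathbf{w}$ that separates the altered examples satisfies $\mathbf{w}>0$ and $\mathbf{A}^-\mathbf{w}<\kappa\mathbf{A}^+\mathbf{w}$. A positive multiple of $\mathbf{w}$ is then a $\kappa$-solution, and Corollary 1(i) applies with $\delta/2$ in place of $\delta$.

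## 4 Conclusion

Splitting a matrix by sign gives a notion of relative accuracy for every system of linear inequalities. For the symmetric systems that arise from SVM duals, multiplicative updates reach any constant accuracy in polylogarithmically many iterations. For arbitrary systems, they reach a ratio $R^{1/h}$ at a cost of $2^{O(h\log h)}$ iterations, over the range of $h$ in Table 1. Under (H2), the exponent is optimal up to the factor $\log h$.

Three questions remain open. We have not closed this logarithmic gap. Our reduction from general circuits has quasipolynomial size, so it does not establish P-completeness in the usual sense. Finally, Theorem 1 concerns the thresholded updates in eq. (4). It gives no rate for the original updates of [17], and it does not give complementary slackness for each coefficient.

## A Proof of Theorem 1

Suppose that an iteration of stage $k$ takes $\mathbf{v}$ to $\mathbf{v}'$. Since $\mathbf{v}\le\mathbf{v}'\le(1+\sigma)\mathbf{v}$, every raised element satisfies

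$$(\mathbf{Q}\mathbf{v})_i+1>\theta_{k-1}(\mathbf{P}\mathbf{v}')_i. \tag{7}$$

As $\theta_{k-1}\ge1$, symmetry gives

$$F(\mathbf{v}')-F(\mathbf{v})=(\mathbf{v}'-\mathbf{v})^T\Big(\mathbf{A}\frac{\mathbf{v}+\mathbf{v}'}2-\mathbf{1}\Big)\le(\mathbf{v}'-\mathbf{v})^T(\mathbf{P}\mathbf{v}'-\mathbf{Q}\mathbf{v}-\mathbf{1})\le0.$$

Initially $F\le-\frac12$, so eq. (3) implies $\mathbf{1}^T\mathbf{v}\le2/\mu$ throughout. Each element is therefore raised at most $\ln(2n/\mu)/\ln(1+\sigma)\le2L/\sigma$ times. In particular, in every stage, each element is left unchanged by at least one iteration.

Let $\mathbf{v}^k$ be the vector at the end of stage $k$, with $\mathbf{v}^0$ the initial vector. An iteration of stage $k$ that leaves element $i$ unchanged starts from a vector between $\mathbf{v}^{k-1}$ and $\mathbf{v}^k$. Hence, for every $i$,

$$(\mathbf{Q}\mathbf{v}^{k-1})_i+1\le\theta_k(\mathbf{P}\mathbf{v}^k)_i. \tag{8}$$

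Fix $1\le k<J$, and let $\mathbf{u}=\mathbf{v}^k-\mathbf{v}^{k-1}$ and $\Delta_k=\mathbf{v}^J-\mathbf{v}^k$. Consider an iteration $\mathbf{v}\to\mathbf{v}'$ in any later stage, and write $\mathbf{a}=\mathbf{v}-\mathbf{v}^k$ and $\mathbf{a}'=\mathbf{v}'-\mathbf{v}^k$. For this iteration, eq. (7) holds with $\theta_k$ on the right. Subtracting eq. (8) shows that each raised element satisfies $(\mathbf{Q}(\mathbf{u}+\mathbf{a}))_i\ge\theta_k(\mathbf{P}\mathbf{a}')_i$. Multiplying by $a'_i-a_i$ and summing over $i$ gives

$$(\mathbf{a}'-\mathbf{a})^T\mathbf{Q}(\mathbf{u}+\mathbf{a})\ \ge\ \theta_k(\mathbf{a}'-\mathbf{a})^T\mathbf{P}\mathbf{a}'. \tag{9}$$

Both matrices are symmetric and nonnegative, and $\mathbf{a}'\ge\mathbf{a}$, so

$$2(\mathbf{a}'-\mathbf{a})^T\mathbf{Q}\mathbf{a}\le\mathbf{a}'^T\mathbf{Q}\mathbf{a}'-\mathbf{a}^T\mathbf{Q}\mathbf{a},\qquad2(\mathbf{a}'-\mathbf{a})^T\mathbf{P}\mathbf{a}'\ge\mathbf{a}'^T\mathbf{P}\mathbf{a}'-\mathbf{a}^T\mathbf{P}\mathbf{a}.$$

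We substitute these bounds into eq. (9) and sum over all iterations after stage $k$. The sums telescope, giving

$$2\Delta_k^T\mathbf{Q}\mathbf{u}+\Delta_k^T\mathbf{Q}\Delta_k\ \ge\ \theta_k\,\Delta_k^T\mathbf{P}\Delta_k. \tag{10}$$

Since $\Delta_{k-1}=\Delta_k+\mathbf{u}$, the left side is at most $\Delta_{k-1}^T\mathbf{Q}\Delta_{k-1}$. By eq. (3), this is in turn at most $\Delta_{k-1}^T\mathbf{P}\Delta_{k-1}$. Thus $\Delta_k^T\mathbf{P}\Delta_k$ falls by a factor of at least $1+\epsilon/2$ in each stage, and

$$\Delta_{J-1}^T\mathbf{P}\Delta_{J-1}\le(1+\epsilon/2)^{-(J-1)}\,\frac4{\mu^2}<\frac{\mu\sigma^2}{n^2}. \tag{11}$$

For the last inequality, note that $(J-1)\ln(1+\epsilon/2)\ge33L-\frac13$. On the other hand, $J\le102L/\epsilon$ gives $\ln\big(4n^2/(\mu^3\sigma^2)\big)\le6L+11$, and $L\ge\ln2$.

If any element were raised in stage $J$, we would have $\mathbf{1}^T\Delta_{J-1}\ge\sigma/n$, and eq. (3) would contradict eq. (11). So no element is raised in that stage, and the final vector satisfies $\mathbf{Q}\mathbf{v}+\mathbf{1}\le\theta_J\mathbf{P}\mathbf{v}$. Finally, $\theta_J\le(1+\epsilon/2)e^{\epsilon/8}\le1+\epsilon$, and the number of iterations is $O(JL/\sigma)=O(L^3/\epsilon^3)$. ∎

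## B Proof of Theorem 2

Define $\xi_0=\lambda^2R^2\eta$ and $\xi_k=k\xi_{k-1}+\xi_0$. Then

$$\mathbf{B}(\eta\mathbf{1})\le\xi_0\mathbf{1},\qquad\xi_h\le e\,h!\,\xi_0<\frac{\lambda^2}{4R}. \tag{12}$$

We claim that whenever $\mathbf{z}^T\mathbf{t}\le\eta^2\lambda^k$, the output of $\mathrm{Resolve}(k,\mathbf{z},\mathbf{t})$ has three properties.

(a) For each $i$, either $x_i=z_i$, or else $x_i=0$ and $(\mathbf{B}^T\mathbf{y})_i\ge t_i-\eta$.

(b) $\mathbf{B}(\mathbf{x}+\tilde{\mathbf{x}})\le\lambda^2\mathbf{B}^T\tilde{\mathbf{x}}+\xi_k\mathbf{1}$.

(c) $\mathbf{B}(\mathbf{y}+\tilde{\mathbf{y}})\le\lambda^2\mathbf{B}^T\tilde{\mathbf{y}}+\xi_k\mathbf{1}$.

We use induction on $k$. For $k=0$, any index with $z_i>\eta$ has $t_i\le\eta$, which gives (a). Property (b) follows from eq. (12), and (c) is trivial.

Let $k\ge1$. After every pruning,

$$\mathbf{y}^T\mathbf{B}\mathbf{x}=\sum_ix_i(\mathbf{B}^T\mathbf{y})_i\le\mathbf{z}^T\mathbf{t}\le\eta^2\lambda^k. \tag{13}$$

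Since $\mathbf{z}'\le\lambda\mathbf{y}$, each nested call has $\mathbf{z}'^T(\mathbf{B}\mathbf{x}/\lambda^2)\le\eta^2\lambda^{k-1}$, so the inductive hypothesis applies to it. Property (a) holds because $\mathbf{y}$ only increases. In what follows, sums run over the $k$ nested calls.

For (c), observe that the final weights satisfy $\mathbf{y}\le\eta\mathbf{1}+\sum\mathbf{x}'$ and $\tilde{\mathbf{y}}=\sum\tilde{\mathbf{x}}'$. Adding property (b) of the nested calls to eq. (12) gives (c).

For (b), we bound $(\mathbf{B}\mathbf{x})_i$ at the final $\mathbf{x}$. There are two cases.

- If $i$ became inactive after some call, then property (a) of that call gives $(\mathbf{B}\mathbf{x})_i\le\lambda^2(\mathbf{B}^T\mathbf{y}')_i+\lambda^2\eta$. This remains true because $\mathbf{x}$ only decreases.
- If $i$ is still active, then $y_i=\eta\lambda^k$, and eq. (13) gives $(\mathbf{B}\mathbf{x})_i\le\eta$.

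Together these show that $\mathbf{B}\mathbf{x}\le\lambda^2\mathbf{B}^T\sum\mathbf{y}'+\xi_0\mathbf{1}$. Since $\tilde{\mathbf{x}}=\sum(\mathbf{y}'+\tilde{\mathbf{y}}')$, adding property (c) of the nested calls gives (b). This proves the claim.

The claim applies to the outermost call, because $\lambda^h\ge h^{2h}R^{14}\ge121(h!)^2R^7$ and hence $\mathbf{z}^T\mathbf{t}\le R\le\eta^2\lambda^h$.

Let $\mathbf{u}$ be the row part of $\mathbf{x}+\tilde{\mathbf{x}}$. The column part of (b) implies $\mathbf{A}^T\mathbf{u}\le(\xi_h/\lambda^2)\mathbf{1}$. Pairing with the exact solution gives

$$\mathbf{1}^T\mathbf{u}\le\mathbf{u}^T\mathbf{A}\mathbf{v}^*\le R\,\xi_h/\lambda^2<\tfrac14.$$

Every $x_i$ is zero or one, so $\mathbf{x}=0$. Denoting column parts by a subscript $c$, property (a) now gives $\lambda^2\mathbf{A}^+\mathbf{y}_c\ge(1-\eta)\mathbf{1}$. For $\mathbf{v}=\mathbf{y}_c+\tilde{\mathbf{y}}_c$, the row part of (c) gives $\mathbf{A}^-\mathbf{v}\le\lambda^4\mathbf{A}^+\tilde{\mathbf{y}}_c+\xi_h\mathbf{1}$. Therefore

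$$\lambda^4\mathbf{A}^+\mathbf{v}-\mathbf{A}^-\mathbf{v}\ \ge\ \big(\lambda^2(1-\eta)-\xi_h\big)\mathbf{1}\ \ge\ \mathbf{1}.$$

There are $h!/k!$ calls with first argument $k$, and each performs $O(k+1)$ iterations of its own. The total is $O(h!)$. ∎

## C Proofs of Theorem 3 and Corollary 1

Logarithms in this appendix are to base two.

**Cells.** Let $q=2^b$ and $k=\max(1,\lceil\log(W/b)\rceil)$. Pad the circuit with copying layers and zero bits, so that $T$ is a power of two and each layer consists of $2^k$ words of $b$ bits. We view words as elements of the field $\mathbb{F}_q$.

We hash each layer along a binary tree [18], using partial evaluations of its multilinear extension as in [5, 7]. A *cell* is a triple $(t;r_1\dots r_j;s)$, where $0\le t\le T$, $0\le j\le k$, $r_1,\dots,r_j\in\mathbb{F}_q$, and $s\in\{0,1\}^{k-j}$. For $j=0$, its *true value* is word $s$ of layer $t$. For $j\ge1$, its children are $(t;r_1\dots r_{j-1};0s)$ and $(t;r_1\dots r_{j-1};1s)$. If their true values are $a_0$ and $a_1$, then its own is $a_0+r_ja_1$.

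An assignment of field elements to a set $S$ of at most four cells is *legal* if it meets three conditions:

- Every cell of layer $0$ has its true value.
- If $S$ contains a cell and both its children, their values obey the rule above.
- If $S$ contains the words holding a gate's output and all its inputs, those bits obey the gate.

True values are legal, and so is any restriction of a legal assignment.

**The system.** As in the relaxations of [14], we use a variable $p_{S,a}$ for each legal assignment $a$ to each such set $S$. This includes a variable $p_\emptyset$ for the empty set. We add one more variable $z$, and put $G=\kappa q^5$. The first constraint is

$$p_\emptyset-Gz\ge1. \tag{14}$$

For all $S\subsetneq S'$ with $|S'|\le4$, and all legal $a$ on $S$, we also require

$$z+p_{S,a}-\sum_{a'}p_{S',a'}\ge1,\qquad z-p_{S,a}+\sum_{a'}p_{S',a'}\ge1, \tag{15}$$

where $a'$ ranges over the legal extensions of $a$ to $S'$.

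An exact solution sets $z=1$, sets $p_{S,a}=G+1$ on the true assignments, and sets all other variables to zero. There are at most $(T+1)(k+1)q^k$ cells, so the system has size $R$ with $\log R=O(kb)$. The field, the true values in layer $0$, and the constraints can all be computed in space $O(kb)$.

**Weights of events.** Fix a $\kappa$-solution. It has $p_\emptyset>0$, and we divide all variables by $p_\emptyset$. Eq. (14) then gives $z\le q^{-5}$.

An *event* $E$ is a condition on the values of a specified set $S$ of at most four cells. For $S'\supseteq S$ with $|S'|\le4$, let $p_{S'}(E)$ be the sum of $p_{S',a'}$ over the legal assignments that satisfy $E$. Write $p(E)=p_S(E)$. Summing the relaxed forms of eq. (15) over at most $q^4$ assignments gives

$$p(E)\le\kappa\big(p_{S'}(E)+1/q\big),\qquad p_{S'}(E)\le\kappa\big(p(E)+1/q\big). \tag{16}$$

For large $C$ we have $q\ge2\kappa$. Taking $S=\emptyset$ in eq. (16), we see that the total weight on any set of at most four cells lies between $1/(2\kappa)$ and $2\kappa$.

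Suppose that events $E$, $E_1$, and $E_2$ involve at most four cells in all, and that every legal assignment to these cells satisfying $E$ also satisfies $E_1$ or $E_2$. Passing to the union of the cells and back, eq. (16) gives

$$p(E)\le\kappa^2\big(p(E_1)+p(E_2)+3/q\big). \tag{17}$$

**Four estimates.** Choose $r_1,\dots,r_k$ independently and uniformly from $\mathbb{F}_q$. In each layer $t$, this selects a binary tree of cells, with a root $\rho_t$ and with the words as leaves. Call a cell *right* if it is assigned its true value, and *wrong* otherwise. For positions $\alpha$ and $\beta$ in these trees, define

$$U(\alpha,\beta)=\mathbb{E}_r\,p(\alpha\text{ right and }\beta\text{ wrong})+1/q.$$

Let $M=6\kappa^3$. The following estimates hold.

1. For any positions, $U(\alpha,\beta')\le M\max\{U(\alpha,\beta),U(\beta,\beta')\}$. This follows from eq. (17) by asking whether $\beta$ is wrong or right.
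2. If $\beta$ has children $\beta_0$ and $\beta_1$, then $U(\alpha,\beta)\le M\max\{U(\alpha,\beta_0),U(\alpha,\beta_1)\}$. This follows from eq. (17), because a wrong cell must have a wrong child.
3. If $\beta$ is a word of layer $t+1$, then $U(\alpha,\beta)\le bM\max_\omega U(\alpha,\omega)$, where $\omega$ ranges over the words of layer $t$. A wrong word has a wrong bit, and a wrong bit forces one of its at most two input words to be wrong. We apply eq. (17) to each of the $b$ bits and add.
4. If $\beta$ is a child of $\alpha$, then $U(\alpha,\beta)\le M/q$.

To prove the fourth estimate, let $\alpha$ be at height $j$ and fix $r_1,\dots,r_{j-1}$. This fixes both children as cells. Let $e_0$ and $e_1$ be the differences between their assigned and true values. For $r\in\mathbb{F}_q$, let $E_r$ be the event, on these two cells, that $\beta$ is wrong and $e_0+re_1=0$.

When $r_j=r$, a legal assignment with $\alpha$ right and $\beta$ wrong satisfies $E_r$. The events $E_r$ are disjoint, since a nonzero polynomial of degree at most one has at most one root. Hence $\sum_rp(E_r)\le2\kappa$. Averaging eq. (17) over $r_j$ gives

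$$U(\alpha,\beta)\le\kappa^2(2\kappa+3)/q+1/q\le M/q.$$

**Combining the estimates.** Following a path down the tree, estimates 4 and 1 give $U(\rho_t,\omega)\le M^k/q$ for every word $\omega$ of layer $t$. One use of estimate 3, followed by $k$ levels of estimate 2, then gives

$$U(\rho_t,\rho_{t+1})\le bM^{2k+1}/q.$$

Chaining these bounds one layer at a time would cost a factor $M^T$. We instead halve the time interval recursively, as in Savitch's theorem [13], so that estimate 1 is nested only $\log T$ deep. One more use of it reaches the word $\omega^*$ that holds the output:

$$U(\rho_0,\omega^*)\le\frac{b\,M^{2k+2+\log T}}{2^b}<\frac1{4\kappa^2}. \tag{18}$$

The last inequality holds for large $C$, because $(2k+2+\log T)\log M=O(\log\kappa\,\log(WT))$.

The cell $\rho_0$ is right in every legal assignment. By eq. (16), averaged over $r$, we obtain

$$p(\omega^*\text{ wrong})\le\kappa\,U(\rho_0,\omega^*)<\frac1{4\kappa}.$$

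The total weight on $\{\omega^*\}$ is at least $1/(2\kappa)$, so the true value carries more than half of it. The largest of the variables $p_{\{\omega^*\},a}$ therefore identifies the output. This proves Theorem 3. ∎

**Corollary 1(i).** A circuit with $g$ gates can be layered so that $W,T=O(g)$. Take $\log\kappa=\lceil(\log g)^{3/\delta}\rceil$ and the smallest admissible $b$. Then $\log R=O(\log\kappa\,\log^2g)$, which is at most $(\log\kappa)^{1+\delta}$ for large $g$. Hence $2^{(\log R)^{1-\delta}}\le\kappa$, and $R$ is quasipolynomial in $g$. The algorithm in question would evaluate all circuits in polylogarithmic parallel time with quasipolynomial work, contrary to (H1).

**Corollary 1(ii).** Let the algorithm and the reduction together use work at most $R^a$. Given $R$ and $h$, put $\kappa=\lceil R^{1/h}\rceil$. For a constant $s$, take $W=sb$ and $b=\Theta(\log R/\log(2+s))$, with $b$ small enough that the system in Theorem 3 has size $R$. If $s$ is large in terms of $a$ and $c$, then $R^a\le2^{cW}$ and $b\le cW/2$.

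Let $T$ be the largest depth with $C\log\kappa\,\log(WT)\le b$. Then $\log(WT)=\Omega(h)$, while $\log W=O(\log\log R)$. For large $C'$, it follows that $T=2^{\Omega(h)}$ and $W^{1/c}\le T\le2^{cW/2}$. By (H2), the algorithm needs parallel time at least $T^c-O(\log^2R)=2^{\Omega(h)}$. ∎
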